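\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,paralist}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{ass}{Assumption}

\def \w {\mathbf{w}}
\def \bu {\mathbf{u}}
\def \y {\mathbf{y}}
\def \z {\mathbf{z}}
\def \ba {\mathbf{a}}
\def \W {\mathcal{W}}
\def \A {\mathcal{A}}
\def \cS {\mathcal{S}}
\def \F {\mathcal{F}}
\def \K {\mathcal{K}}
\def \N {\mathcal{N}}
\def \E {\mathbb{E}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\title{The Pareto Frontier of Adaptive Regret in\\ Smoothed Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which guarantees are attainable in smoothed online convex optimization (SOCO) when regret with switching cost is measured on every interval. Existing algorithms provide particular guarantees, such as $O(\sqrt{(1+\lambda)\tau\log T})$ on intervals of length $\tau$, where $\lambda$ weights the switching cost. We characterize all of them up to a constant factor, allowing an arbitrary bound for each interval and each path-length. The frontier is an explicit formula with one parameter per round, and each of its points is attained by a sequential combination of online gradient descent (OGD). Thus, for \emph{every} algorithm, deterministic or randomized, one member of this family matches its worst-case regret within a constant factor, on all intervals and for all path-lengths at once. Against fixed comparators, the same member also matches it within an additive $O(\sqrt{(1+\lambda)\tau\log\log T}+(1+\lambda)\log^2T)$. In particular, the smallest adaptive regret compatible with the optimal order of static regret has leading term $GD\sqrt{(1+2\lambda)\tau\ln(T/\tau)}$, for gradient bound $G$ and diameter $D$.
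\end{abstract}

\section{Introduction}
Smoothed online convex optimization (SOCO) models sequential decisions that are costly to revise. In round $t\in[T]$, the learner picks $\w_t$ from a convex set $\W$ of diameter $D$, and then sees a convex loss $f_t$ whose gradients are bounded by $G$. It pays the hitting cost $f_t(\w_t)$ and the switching cost $\lambda G\|\w_t-\w_{t+1}\|$. Regret scales with $GD$ and distances scale with $D$, so we normalize $G=D=1$. We write
\[
\kappa=1+2\lambda,\qquad \cost_t(\w)=f_t(\w_t)+\lambda\|\w_t-\w_{t+1}\|.
\]

In a changing environment, the learner is judged on every interval $I=[r,s]$ and against comparators that may move:
\[
\Reg(I,\bu)=\sum_{t\in I}\big(\cost_t(\w)-f_t(\bu_t)\big),\qquad P_I(\bu)=\sum_{t=r}^{s-1}\|\bu_t-\bu_{t+1}\|.
\]
We collect the worst-case guarantees of an algorithm $\A$ in its \emph{profile}
\[
R_\A(I,P)=\sup_{f_1,\ldots,f_T}\ \sup_{\bu:\,P_I(\bu)\le P}\E\,\Reg(I,\bu),\qquad R_\A(I)=R_\A(I,0),
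\]
where the expectation is over the randomness of $\A$. Adaptive regret with switching cost is $\max_{|I|=\tau}R_\A(I)$, and dynamic regret with switching cost is $R_\A([1,T],P)$.

\citet{ZJYY22} combine instances of online gradient descent (OGD) one after another by Discounted-Normal-Predictor \citep{KP11}. Their algorithm, smoothed OGD, has profile $O(\sqrt{\kappa|I|(1+P)\log T})$. For any single pair $(I,P)$, a tuned OGD does without the logarithm, so the real difficulty is the conflict between different intervals. One bound does not tell us how severe this conflict is. A user may accept more regret over the year in return for faster reaction within a day, or may need fast reaction only around certain dates. Which requirements can be met together, and does each need a new algorithm? For experts with the mix loss, \citet{AKCV16} give a complete answer. We know of no counterpart for general convex losses, even when $\lambda=0$.

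This paper provides one. Call $\rho=(\rho_1,\ldots,\rho_T)\in(0,1]^T$ a \emph{schedule}, and define
\begin{equation}\label{eqn:L}
\rho(I)=\sum_{t\in I}\rho_t,\qquad L_\rho(I)=\ln_+\frac{\kappa}{|I|\min_{t\in I}\rho_t^2},
\end{equation}
\begin{equation}\label{eqn:frontier}
\Phi_\rho(I,P)=\rho(I)+\min\Big\{|I|,\ \sqrt{\kappa|I|\big(1+P+L_\rho(I)\big)}\Big\},
\end{equation}
where $\ln_+=\max\{\ln,0\}$. One can read $\rho_t$ as an insurance premium paid in round $t$. Every interval is charged the premiums that fall inside it, and larger premiums buy a faster reaction. We prove that every $\Phi_\rho$ is attainable and that every profile lies above some $\Phi_\rho$, both up to absolute constants. This goes beyond earlier work in four respects.
\begin{compactenum}
\item \emph{One family of algorithms suffices.} A variant of smoothed OGD, with a suitable schedule, matches the whole profile of any given algorithm (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
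\item \emph{Attainability can be tested.} Beyond the minimax bound for each interval alone, there is just one inequality to check per interval (Corollary~\ref{cor:test}). The path-length does not enter that inequality, so optimal dependence on it never conflicts with adaptive regret.
\item \emph{The leading constant is determined.} We find the trade-off between static and adaptive regret (Corollary~\ref{cor:exact}). It shows that the factor $\sqrt{\log T}$ in the adaptive regret of \citet{JOWW17}, \citet{ZCP22} and \citet{ZJYY22} can be lowered to $\sqrt{\log(T/\tau)}$ and no further.
\item \emph{Every family of intervals has an explicit price} (Corollary~\ref{cor:family}). Depending on the family, it may be a constant, $\sqrt{\log\log T}$ or $\sqrt{\log T}$.
\end{compactenum}

The main work is in the converse. We show that a guarantee on an interval forces the learner to pay a premium there, whatever happened before. We then show that the premiums of nested intervals add up, although the learner could hope to serve all of them with the same moves.

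\section{Related Work}
We discuss regret in changing environments, switching costs, and the predictors behind our meta-algorithm.

\subsection{Online Convex Optimization (OCO)}
Adaptive regret for OCO goes back to \citet{HS07}, and its length-dependent form to \citet{DGS15}. \citet{JOWW17} obtain $O(\sqrt{\tau\log T})$. Dynamic regret is due to \citet{Z03}, and \citet{ZLZ18} establish its minimax rate $\sqrt{T(1+P)}$. \citet{ZLY20} and \citet{C20} control both measures together, and \citet{A26} obtains interval dynamic regret with $\log(T/\tau)$ in place of $\log T$. \citet{WZZ26} show that optimal interval regret of an algorithm does not imply that its own dynamic regret is optimal.

The result closest to ours is that of \citet{AKCV16}. Under the mix loss, the worst-case interval regrets of any algorithm are matched by Fixed Share with some sequence of switching rates. The form of our main theorem follows theirs. Their proof relies on the exact algebra of the mix loss, which is not available here.

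\subsection{Smoothed Online Convex Optimization (SOCO)}
Adaptive regret with switching cost is bounded by \citet{DM19} for experts, and by \citet{ZCP22} and \citet{ZJYY22} for convex losses. \citet{ZYWZ23} prove that the minimax dynamic regret over the whole horizon has order $\sqrt{\lambda T(1+P)}$. Time-varying switching costs are treated by \citet{QJEZ26} and \citet{JEQZ26}.

Our lower bounds use two classical ideas. The first is to price a regret guarantee by an expectation under fair random bits \citep{Cover65}. The second comes from option pricing, where proportional transaction costs act as an increase in variance, realized by a random walk that tends to repeat its last step \citep{BV92,K95}. This is the origin of $\kappa$ in our sharp lower bound.

\subsection{Discounted-Normal-Predictor}
\citet{EKMW08} and \citet{KP11} show that a learner can have almost no regret to one expert and nearly optimal regret to another. Such trade-offs between experts on a single interval are characterized by \citet{Koolen13}. \citet{DM19} and \citet{ZJYY22} extend this property of Discounted-Normal-Predictor to all intervals and to switching costs, and use it to add experts one at a time.

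We keep their architecture, but need a combiner whose parameter may vary with time and whose constants are sharp. We use mirror descent with a shifted entropy \citep{BCNS12} and a linear penalty, as in \citet{JC22} and \citet{QJEZ26}.

\section{Main Results}
We first describe the meta-algorithm, then the learner built from it, and finally the characterization. Throughout, $T\ge16$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $C_1,C_2,\ldots$ are fixed absolute constants.

\subsection{The Meta-algorithm}
The meta-algorithm outputs a weight $x_t\in[0,1]$ and then receives a real-valued bit $b_t$. It has a rate $\gamma$, a tolerance $\xi$, and offsets $q_t\in(0,1]$. Starting from $x_1=0$, it sets
\begin{equation}\label{eqn:meta}
x_{t+1}=\Pi_{[0,1]}\Big[(x_t+q_t)\,e^{\gamma(b_t-\delta)}-q_t\Big],\qquad \delta=(1+10\xi)\frac{\kappa\gamma}{2},
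\end{equation}
where $\Pi$ denotes projection.

\begin{theorem}\label{thm:meta}
Suppose that $0<\kappa\gamma\le\xi\le1/10$, $n\ge1$, and that $|b_t|\le1+\xi$ and $q_{t+1}\ge e^{-2/n}q_t$ for all $t$. Then $|x_{t+1}-x_t|\le3\gamma$, and every interval $I=[r,s]$ satisfies
\begin{align}
\sum_{t\in I}\big(-x_tb_t+\lambda|x_{t+1}-x_t|\big)&\le\frac1\gamma+\sum_{t\in I}q_t\Big(\delta+\frac{2\ln(1+1/q_t)}{n\gamma}\Big),\label{eqn:meta:0}\\
\sum_{t\in I}\big((1-x_t)b_t+\lambda|x_{t+1}-x_t|\big)&\le\frac{\ln(1+1/q_r)+2|I|/n}{\gamma}+\delta\sum_{t\in I}(1+q_t).\label{eqn:meta:1}
\end{align}
\end{theorem}

\noindent\textbf{Remark:} These are the regrets to the constant weights $0$ and $1$. The offset enters the first almost linearly and the second logarithmically, which produces the two quantities in (\ref{eqn:L}).

\subsection{Smoothed OGD with a Schedule}
We work under the usual assumptions, in normalized form.
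\begin{ass}\label{ass:loss}
Each $f_t$ is convex on $\W$, with (sub)gradients of Euclidean norm at most $1$.
\end{ass}
\begin{ass}\label{ass:domain}
The set $\W\subset\mathbb{R}^d$ is compact and convex, and its diameter equals $1$.
\end{ass}

The experts are instances of OGD, $\z_{t+1}=\Pi_\W[\z_t-\eta\nabla f_t(\z_t)]$. They satisfy $\|\z_{t+1}-\z_t\|\le\eta$, and for every interval and comparator sequence \citep{Z03,ZJYY22},
\begin{equation}\label{eqn:ogd}
\sum_{t\in I}\big(\cost_t(\z)-f_t(\bu_t)\big)\le\frac{1+2P_I(\bu)}{2\eta}+\frac{\kappa\eta|I|}{2}.
\end{equation}

Let $\xi_n=60(\kappa/n)^{1/6}$. A \emph{stage} is a triple of integers $(n,m,i)$, where the \emph{scale} $n\le T$ is a power of two with $\xi_n\le1/10$, and
\[
1\le m\le(n/\kappa)^{1/12},\qquad 1\le2^i\le m^2 .
\]
A stage owns one OGD and one copy of (\ref{eqn:meta}), with
\begin{equation}\label{eqn:rates}
\eta=\frac{2^i}{\sqrt{\kappa n}},\qquad\gamma=\frac{m^2}{\sqrt{\kappa n}},\qquad\xi=\xi_n .
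\end{equation}
The schedule enters only through the offsets. Define the nondecreasing function $\omega$ by $\omega(y)=y/\ln^2(e/y)$ for $0<y\le1$ and $\omega(y)=1$ for $y>1$, and set
\begin{equation}\label{eqn:offset}
\beta_t=\frac{1}{600\,m^5n}\sum_{j=1}^Te^{-|t-j|/n}\,\omega\big(\rho_j\sqrt{n/\kappa}\big),\qquad q_t=\frac{\beta_t}{\ln(e/\beta_t)} .
\end{equation}
Algorithm~\ref{alg:main}, denoted by $\cS_\rho$, chains the stages from long scales to short ones.

\begin{algorithm}[t]
\caption{Smoothed OGD with schedule $\rho$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Number the stages $1,\ldots,K$ in order of nonincreasing scale
\STATE Fix $\ba\in\W$, let $\y^0_t=\ba$ for all $t$, and set $\z_1^k=\y^k_1=\ba$ and $x_1^k=0$ for all $k$
\FOR{$t=1,\ldots,T$}
\STATE Play $\w_t=\y^K_t$ and observe $f_t$
\FOR{$k=1,\ldots,K$}
\STATE Compute $\z^k_{t+1}$ by one step of OGD
\STATE Compute $x^k_{t+1}$ by (\ref{eqn:meta}) from the bit $b^k_t=\cost_t(\y^{k-1})-\cost_t(\z^k)$
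\STATE Set $\y^k_{t+1}=(1-x^k_{t+1})\y^{k-1}_{t+1}+x^k_{t+1}\z^k_{t+1}$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Remark:} The rates are proportional to perfect squares. This grid is fine enough to give the exact leading constant, while the terms $1/\gamma$ in (\ref{eqn:meta:0}) remain summable. If all $\rho_t\ge1/T$, the analysis needs only the stages with $m=O(\log^{1/4}T)$. The others may be dropped, leaving $K=O(\log^2T)$.

\subsection{Theoretical Guarantees}
Assumptions~\ref{ass:loss} and~\ref{ass:domain} are in force from now on. First, every schedule can be realized.

\begin{theorem}\label{thm:upper}
Let $\rho$ be any schedule. For every interval $I$ and every $P\ge0$, with $\tau=|I|$ and $L=L_\rho(I)$,
\begin{align}
R_{\cS_\rho}(I,P)&\le\rho(I)+C\min\big\{\tau,\sqrt{\kappa\tau(1+P+L)}\big\},\label{eqn:upper:a}\\
R_{\cS_\rho}(I,P)&\le\rho(I)+\sqrt{\kappa\tau L}+C\big(\sqrt{\kappa\tau(1+P)}+\kappa L^2\big).\label{eqn:upper:b}
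\end{align}
\end{theorem}

Our main theorem is the converse. It holds on every domain $\W$, in every dimension.

\begin{theorem}\label{thm:lower}
For every algorithm $\A$, deterministic or randomized, there is a schedule $\rho\in[1/T,1]^T$ such that for every interval $I$ and every $P\ge0$, with $\tau=|I|$ and $L=L_\rho(I)$,
\begin{align}
R_\A(I,P)&\ge c\,\Phi_\rho(I,P),\label{eqn:lower:a}\\
R_\A(I)&\ge\rho(I)+\sqrt{\kappa\tau L}-C\big(\sqrt{\kappa\tau\ln\ln T}+\kappa\ln^2T\big).\label{eqn:lower:b}
\end{align}
Consequently, for all $I$ and $P$,
\begin{equation}\label{eqn:complete}
R_{\cS_\rho}(I,P)\le\min\Big\{C\,R_\A(I,P),\ R_\A(I)+C\big(\sqrt{\kappa\tau(P+\ln\ln T)}+\kappa\ln^2T\big)\Big\}.
\end{equation}
\end{theorem}

\noindent\textbf{Remark:} Nothing is assumed about $\A$. Its profile need not be monotone in $I$ or invariant under shifts. The comparison (\ref{eqn:complete}) is between worst-case guarantees, interval by interval, and not between the costs on one loss sequence.

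\medskip
Let $\phi(I,P)\ge0$ be nondecreasing in $P$. Call $\phi$ \emph{attainable} if $R_\A\le\phi$ for some $\A$. With the convention that an empty maximum is $0$, define
\[
\rho^\phi_t=\max_{I\ni t,\ \phi(I,0)<|I|}\ \sqrt{\frac{\kappa}{|I|}}\exp\Big(-\frac{\phi(I,0)^2}{2\kappa|I|}\Big).
\]

\begin{corollary}\label{cor:test}
Consider the conditions
\begin{equation}\label{eqn:test}
\phi(I,P)\ge\min\big\{|I|,\sqrt{\kappa|I|(1+P)}\big\}\quad\text{and}\quad\sum_{t\in I}\rho^\phi_t\le\phi(I,0)\qquad\text{for all }I,P.
\end{equation}
If $\phi$ satisfies (\ref{eqn:test}), then $C\phi$ is attainable. If $\phi$ is attainable, then $C\phi$ satisfies (\ref{eqn:test}).
\end{corollary}

For adaptive regret in its usual form, the term $\ln\ln T$ disappears.

\begin{corollary}\label{cor:exact}
There is a constant $C_1$ such that the following holds. Let $C_1\sqrt{\kappa T}\le B\le T$. For every integer $1\le\tau\le\kappa T^2/B^2$,
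\[
\inf_{\A:\ R_\A([1,T])\le B}\ \max_{|I|=\tau}R_\A(I)=\sqrt{\kappa\tau\ln\frac{\kappa T^2}{\tau B^2}}\ \pm\ O\big(\sqrt{\kappa\tau}+\kappa\ln^2T\big).
\]
One algorithm attains the upper bound for all these $\tau$.
\end{corollary}

\noindent\textbf{Remark:} For $B=\Theta(\sqrt{\kappa T})$, the value in the original units is
\[
(1+o(1))\,GD\sqrt{(1+2\lambda)\,\tau\ln(T/\tau)}
\]
whenever $\tau\ge\kappa\ln^4T$ and $T/\tau\to\infty$.

\medskip
Finally, suppose that only some intervals matter.

\begin{corollary}\label{cor:family}
Let $\F$ be a nonempty family of intervals of length at least $\kappa\ln T$. Then
\[
\inf_\A\max_{I\in\F}\frac{R_\A(I)}{\sqrt{\kappa|I|}}=\Theta\big(\sqrt{1+\ln\Gamma}\big),\qquad\text{where}\quad
\Gamma=\max_{J\in\F}\frac1{\sqrt{|J|}}\sum_{t\in J}\ \max_{t\in I\in\F}\frac1{\sqrt{|I|}} .
\]
\end{corollary}

\noindent\textbf{Remark:} Three cases show the range of this formula.
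\begin{compactenum}
\item If all members of $\F$ contain a common round, then $\Gamma\le4$ and no logarithm is needed.
\item If $\F$ consists of all intervals of length at least $\tau$, then $\Gamma=\sqrt{T/\tau}$.
\item Start from $[1,T]$, and for $k$ generations add the first and last quarter of each interval of the previous generation. Then $\Gamma=\Theta(k)$, and the price is $\Theta(\sqrt{\log\log T})$ for $k=\Theta(\log T)$. Any bounded number of generations has constant price, so this cost comes only from accumulation across scales.
\end{compactenum}

\section{Analysis}
We prove the theorems and corollaries first, and the supporting lemmas afterwards.

\subsection{Proof of Theorem~\ref{thm:meta}}
Fix $t$ and let $\sigma=\gamma(b_t-\delta)$. Since $\gamma\le\xi$ and $\delta\le\kappa\gamma\le\xi$, we have $|\sigma|\le(1+2\xi)\gamma\le1.2\,\xi$. Hence
\[
|x_{t+1}-x_t|\le(x_t+q_t)|e^\sigma-1|\le2|\sigma|e^{|\sigma|}\le3\gamma .
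\]
Because $e^{5.2\xi}\le1+10\xi$ for $0\le\xi\le1/10$, we also have
\begin{equation}\label{eqn:delta}
e^\sigma-1-\sigma+\gamma\lambda|e^\sigma-1|\le e^{|\sigma|}\Big(\frac{\sigma^2}2+\gamma\lambda|\sigma|\Big)\le e^{1.2\xi}(1+2\xi)^2\frac{\kappa\gamma^2}{2}\le\gamma\delta .
\end{equation}

For $v\in\{0,1\}$, consider the potential
\[
\Psi_v(x,q)=x-v-(v+q)\ln\frac{x+q}{v+q},\qquad x>-q .
\]
It is convex in $x$ with minimum value $0$ at $x=v$, so projecting $x$ onto $[0,1]$ does not increase it. Therefore
\[
\Psi_v(x_{t+1},q_t)-\Psi_v(x_t,q_t)\le(x_t-v)\sigma+(x_t+q_t)(e^\sigma-1-\sigma).
\]
Adding $\gamma\lambda|x_{t+1}-x_t|$ to both sides and applying (\ref{eqn:delta}) gives
\begin{equation}\label{eqn:step}
(v-x_t)b_t+\lambda|x_{t+1}-x_t|\le\frac{\Psi_v(x_t,q_t)-\Psi_v(x_{t+1},q_t)}{\gamma}+\delta(v+q_t).
\end{equation}

Next we account for the change of offset. For $x\in[0,1]$ and $y=(x+q)/(v+q)$,
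\[
-q\,\partial_q\Psi_v(x,q)=q(\ln y+1/y-1)\ge0 .
\]
If $v=0$, then $y\ge1$ and this is at most $q\ln(1+1/q)$, which increases with $q$. If $v=1$, then $y\le1$ and it is at most $q(1-x)/(x+q)\le1$. Since $\ln q_{t+1}\ge\ln q_t-2/n$, replacing $q_t$ by $q_{t+1}$ raises $\Psi_0$ by at most $(2/n)q_t\ln(1+1/q_t)$ and $\Psi_1$ by at most $2/n$. Finally, $\Psi_0(x,q)\le1$ and
\[
\Psi_1(x,q)\le(1+q)\ln(1+1/q)-1\le\ln(1+1/q).
\]
Summing (\ref{eqn:step}) over $I$ proves (\ref{eqn:meta:0}) and (\ref{eqn:meta:1}).

\subsection{Proof of Theorem~\ref{thm:upper}}
\paragraph{Preconditions}
We check that Theorem~\ref{thm:meta} applies to every stage. First, $\kappa\gamma\le(\kappa/n)^{1/3}\le\xi_n$. Since $\sum_je^{-|t-j|/n}\le3n$, we have $q_t\le\beta_t\le m^{-5}$. Also $\beta_{t+1}\ge e^{-1/n}\beta_t$, and $d\ln q/d\ln\beta\in[1,2]$ in (\ref{eqn:offset}), so $q_{t+1}\ge e^{-2/n}q_t$.

For given $n$ and $m$ there are at most $1+2\log_2m\le3\sqrt m$ values of $i$. So the rates of the stages of scale $n$ satisfy $\kappa\sum\gamma\le3(n/\kappa)^{1/3}\sqrt{\kappa/n}=3(\kappa/n)^{1/6}$. Summing a geometric series,
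\begin{equation}\label{eqn:speed}
\kappa\sum_{\text{stages of scale}\,\ge n}\gamma\ \le\ \xi_n/2 .
\end{equation}
The output of stage $k$ moves by
\begin{equation}\label{eqn:move}
\y^k_{t+1}-\y^k_t=(1-x^k_t)(\y^{k-1}_{t+1}-\y^{k-1}_t)+x^k_t(\z^k_{t+1}-\z^k_t)+(x^k_{t+1}-x^k_t)(\z^k_{t+1}-\y^{k-1}_{t+1}).
\end{equation}
We claim that $\|\y^k_{t+1}-\y^k_t\|\le4(\gamma_1+\cdots+\gamma_k)$, where $\gamma_k$ is the rate of stage $k$. Suppose this holds for $k-1$, and let $n$ be the scale of stage $k$. Since $\eta\le\gamma_k$ and $\lambda\le\kappa/2$, (\ref{eqn:speed}) shows that the switching costs of $\y^{k-1}$ and $\z^k$ lie in $[0,\xi_n]$. Their hitting costs differ by at most $1$, so $|b^k_t|\le1+\xi_n$. Theorem~\ref{thm:meta} applies, and (\ref{eqn:move}) gives the claim for $k$.

In particular, the learner's switching cost is at most $1/10$ per round, so
\begin{equation}\label{eqn:trivial}
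\Reg(I,\bu)\le1.1\,\tau .
\end{equation}
Moreover, convexity and (\ref{eqn:move}) give, as in \citet{ZJYY22},
\begin{equation}\label{eqn:combine}
\begin{split}
\cost_t(\y^k)&\le\cost_t(\y^{k-1})-x^k_tb^k_t+\lambda|x^k_{t+1}-x^k_t|\\
&=\cost_t(\z^k)+(1-x^k_t)b^k_t+\lambda|x^k_{t+1}-x^k_t| .
\end{split}
\end{equation}

\paragraph{Later Stages}
From $1/q_t\le1/\beta_t^2$ we get $q_t\ln(1+1/q_t)\le2\beta_t$. So the summand on the right of (\ref{eqn:meta:0}) is at most $5m^2\beta_t\sqrt{\kappa/n}$. Put $y_t=\rho_t\sqrt{n/\kappa}$. Since $\sum_{t\in I,\,j\notin I}e^{-|t-j|/n}\le2\sum_{l\ge1}le^{-l/n}\le2n^2$,
\[
\sum_{t\in I}\beta_t\le\frac{2n+3\sum_{t\in I}\omega(y_t)}{600\,m^5}.
\]
By (\ref{eqn:meta:0}) and (\ref{eqn:combine}), a stage $k$ with parameters $(n,m,i)$ therefore satisfies
\[
\sum_{t\in I}\big(\cost_t(\y^k)-\cost_t(\y^{k-1})\big)\le\frac{2\sqrt{\kappa n}}{m^2}+\frac1{40m^3}\sum_{t\in I}\rho_t\frac{\omega(y_t)}{y_t}.
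\]
We add this bound over all stages that follow a given stage $k$ of scale $n$. Their scales are at most $n$. We have $\sum_m3\sqrt m/m^2<\infty$ and $\sum_m3\sqrt m/m^3\le5$. As the scale varies, $y_t$ runs through a geometric progression of ratio $\sqrt2$, along which
\[
\sum\frac{\omega(y)}y\le\sum_{l\ge0}2^{-l/2}+\sum_{l\ge0}\Big(1+\frac{l\ln2}{2}\Big)^{-2}\le8 .
\]
It follows that
\begin{equation}\label{eqn:later}
\sum_{t\in I}\big(\cost_t(\w)-\cost_t(\y^k)\big)\le\rho(I)+C\sqrt{\kappa n}.
\end{equation}

\paragraph{One Stage}
Let stage $k$ have parameters $(n,m,i)$ with $n\le\tau$. By (\ref{eqn:L}), $y_t\ge y_*:=e^{-L/2}\sqrt{n/\tau}$ on $I=[r,s]$. The terms $j=r,\ldots,r+n-1$ of (\ref{eqn:offset}) give $\beta_r\ge c\,\omega(y_*)/m^5$, so
\[
\ln(1+1/q_r)\le\ln(2/\beta_r)+\ln\ln(e/\beta_r)\le\frac L2+C\Big(\ln(2+L)+\ln m+\frac\tau n\Big).
\]
Since $m^2\xi_n\le60$ and $q_t\le m^{-5}$, we also have $\delta(1+q_t)\le(m^2/2+C)\sqrt{\kappa/n}$. We insert these bounds in (\ref{eqn:meta:1}), and combine the result with (\ref{eqn:ogd}), (\ref{eqn:combine}) and (\ref{eqn:later}). For $P_I(\bu)\le P$, this gives
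\begin{equation}\label{eqn:master}
\Reg(I,\bu)\le\rho(I)+\sqrt{\kappa n}\Big(\frac{L}{2m^2}+\frac{m^2\tau}{2n}+\frac{C\ln(2+L)}{m^2}+\frac{1+P}{2^i}+\frac{C\,2^i\tau}{n}\Big).
\end{equation}

\paragraph{Choice of the Stage}
Let $Q=1+P+L$. If $\tau/Q<2\cdot600^6\kappa$, then (\ref{eqn:upper:a}) follows from (\ref{eqn:trivial}). Otherwise there is a stage $(n,1,0)$ with $\tau/(2Q)<n\le\tau/Q$, and (\ref{eqn:master}) is at most $\rho(I)+C\sqrt{\kappa\tau Q}$. Together with (\ref{eqn:trivial}), this proves (\ref{eqn:upper:a}).

If $L\le1+P$ or $\tau\le2\cdot600^6\kappa L^3$, then (\ref{eqn:upper:a}) implies (\ref{eqn:upper:b}). Otherwise, take the power of two $n\in(\tau/2,\tau]$, and let $g=\sqrt{Ln/\tau}$ and $m=\lceil\sqrt g\,\rceil$. Let $2^i$ be the largest power of two not exceeding $\min\{m^2,\sqrt{1+P}\}$. Since $m\le2L^{1/4}$, the triple $(n,m,i)$ is a stage. From $0\le m^2-g\le2m$ we get
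\[
\frac{L}{2m^2}+\frac{m^2\tau}{2n}=\frac\tau n\Big(g+\frac{(m^2-g)^2}{2m^2}\Big)\le\sqrt{\frac{L\tau}{n}}+4 .
\]
As $m^2\ge\sqrt{L/2}\ge\sqrt{(1+P)/2}$, the last three terms in the parentheses of (\ref{eqn:master}) sum to at most $C\sqrt{1+P}$. This proves (\ref{eqn:upper:b}).

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
\paragraph{Reduction to Bits}
Write $R=R_\A$, and choose $\ba_0,\ba_1\in\W$ at distance $1$. Every point of $\W$ is within distance $1$ of both, so $\chi(\w)=\langle\ba_1-\ba_0,\w-\ba_0\rangle$ maps $\W$ onto $[0,1]$. We use the losses $f_t=-b_t\chi$ with $b_t\in\{-1,0,1\}$.

Let $x_t=\E\chi(\w_t)$. This is a deterministic function of $b_1,\ldots,b_{t-1}$, so bits chosen by looking at the $x_t$ still form a fixed loss sequence. Since $|x_{t+1}-x_t|\le\E\|\w_{t+1}-\w_t\|$, every bit sequence and every $\theta\in[0,1]$ satisfy
\begin{equation}\label{eqn:bits}
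H_\theta(I):=\sum_{t\in I}\big((\theta-x_t)b_t+\lambda|x_{t+1}-x_t|\big)\le R(I).
\end{equation}
Note that $H_\theta(I)=H_0(I)+\theta S(I)$, where $S(I)=\sum_{t\in I}b_t$.

The key quantity is the regret that can be forced on $I$ after any history, against a comparator announced in advance:
\[
V_\theta(I)=\min_{\text{bits before }I}\ \max_{\text{bits in }I}H_\theta(I),\qquad V(I)=\inf_{\theta\in[0,1]}V_\theta(I).
\]
Rounds with $b_t=0$ contribute nonnegative amounts to $H_\theta$. Hence $0\le V(I)\le V_0(I)\le R(I)$. For the same reason, $V$ and $V_0$ are superadditive: the value on $J$ is at least the sum of the values on any disjoint subintervals of $J$.

We need four lemmas. The first is the usual minimax bound \citep[cf.][]{ZYWZ23}.

\begin{lemma}\label{lem:minimax}
For all $I$ and $P$, we have $R(I,P)\ge c\min\{|I|,\sqrt{\kappa|I|(1+P)}\}$.
\end{lemma}

Call $I$ \emph{tight} if $|I|\ge16\kappa$ and $R(I)\le|I|/16$. By Lemma~\ref{lem:minimax}, every other interval has $R(I)\ge c|I|$. The next lemma says that a tight interval costs a premium on top of whatever can be forced on its subintervals.

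\begin{lemma}\label{lem:nest}
There is a constant $C_2$ such that the following holds with $z_I=\exp(-C_2R(I)^2/(\kappa|I|))$. If $I$ is tight and $I_1,\ldots,I_k$, $k\ge0$, are disjoint tight subintervals of total length at most $|I|/2$, then
\[
V(I)\ge\sum_{j=1}^kV(I_j)+c\,z_I\sqrt{\kappa|I|}.
\]
\end{lemma}

Call a family $\K$ of intervals \emph{sparse} if any two members are nested or disjoint, and the members strictly inside any $I\in\K$ cover at most half of $I$.

\begin{lemma}\label{lem:cover}
Every finite family $\F$ of intervals with weights $z_I\in(0,1]$ has a sparse subfamily $\K$ such that
\[
\sum_t\ \max_{t\in I\in\F}\frac{z_I^4}{\sqrt{|I|}}\le C\sum_{I\in\K}z_I\sqrt{|I|}.
\]
\end{lemma}

The last lemma gives the sharp exponent for a single interval.

\begin{lemma}\label{lem:sharp}
Let $|I|=\tau$ and $0\le\ell\le\sqrt{\tau/\kappa}$. If $V_0(I)\le e^{-\ell/2}\sqrt{\kappa\tau}$, then $R(I)\ge(\sqrt\ell-C)\sqrt{\kappa\tau}$.
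\end{lemma}

\paragraph{The Schedule}
Fix an interval $J$, and apply Lemma~\ref{lem:cover} to the tight intervals inside it. We apply Lemma~\ref{lem:nest} to each member of $\K$ and the maximal members strictly inside it, starting from the smallest. Superadditivity then gives $V(J)\ge c\sum_{I\in\K}z_I\sqrt{\kappa|I|}$. So there is a constant $C_3\ge1$ such that, for all $J$,
\begin{equation}\label{eqn:collect}
\sum_{t\in J}\ \max_{t\in I\subseteq J,\ I\text{ tight}}z_I^4\sqrt{\kappa/|I|}\le C_3V(J).
\end{equation}
Define
\[
\alpha_I=\frac{z_I^4}{2C_3}\sqrt{\frac\kappa{|I|}}\quad\text{if $I$ is tight},\qquad
\alpha'_I=\frac{\min\{V_0(I),\sqrt{\kappa|I|}\}}{4|I|\ln T}\quad\text{if }|I|\ge\kappa,
\]
and let each be $0$ otherwise. Both are at most $\min\{1,\sqrt{\kappa/|I|}\}$. Our schedule is
\[
\rho_t=\max\Big\{\frac1T,\ \max_{I\ni t}\alpha_I,\ \max_{I\ni t}\alpha'_I\Big\}.
\]

We bound $\rho(J)$ by three contributions.
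\begin{compactenum}[(i)]
\item Suppose $t$ is the $l$-th round of $J$, counted from the nearer end. An interval $I\ni t$ that is not inside $J$ has $|I|\ge l$. Such intervals contribute at most $2\sum_{l\le|J|}\sqrt{\kappa/l}\le4\sqrt{\kappa|J|}$.
\item By (\ref{eqn:collect}), the values $\alpha_I$ with $I\subseteq J$ contribute at most $V_0(J)/2$.
\item For $\zeta>0$, consider the intervals $I\subseteq J$ with $\alpha'_I>\zeta$. Like any finite family of intervals, they have a disjoint subfamily covering at least half of their union. Each has $|I|\le V_0(I)/(4\zeta\ln T)$. By superadditivity, the union has at most $V_0(J)/(2\zeta\ln T)$ rounds. Integrating over $\zeta\in[1/T,1]$, these values and the floor $1/T$ together contribute at most $1+V_0(J)/2$.
\end{compactenum}
Therefore
\begin{equation}\label{eqn:rent}
\rho(J)\le V_0(J)+5\sqrt{\kappa|J|}\qquad\text{for every interval }J.
\end{equation}

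\paragraph{The Multiplicative Bound}
By (\ref{eqn:rent}), the bound $\rho(I)\le\tau$ and Lemma~\ref{lem:minimax}, we have $\rho(I)\le CR(I)$. In view of Lemma~\ref{lem:minimax}, it remains to show that $\min\{\tau,\sqrt{\kappa\tau L}\}\le CR(I)$. This is clear if $I$ is not tight. If $I$ is tight, then $\rho_t\ge\alpha_I$ on $I$, so
\[
\kappa\tau L\le8C_2R(I)^2+2\kappa\tau\ln(2C_3)\le CR(I)^2,
\]
again by Lemma~\ref{lem:minimax}. This proves (\ref{eqn:lower:a}).

\paragraph{The Additive Bound}
Since $\rho_t\ge1/T$, we have $L\le\ln_+(\kappa/\tau)+2\ln T$. If $\tau\le4\kappa\ln^2T$, then $\rho(I)+\sqrt{\kappa\tau L}\le C\kappa\ln^2T$, and (\ref{eqn:lower:b}) holds. Otherwise $L\le2\ln T\le\sqrt{\tau/\kappa}$. Let $\ell=L-2\ln(4\ln T)$.

If $\ell\le0$, then $L\le C\ln\ln T$, and (\ref{eqn:lower:b}) follows from (\ref{eqn:rent}). If $\ell>0$, then
\[
\min\{V_0(I),\sqrt{\kappa\tau}\}=4\tau\alpha'_I\ln T\le4\tau\ln T\cdot\min_{t\in I}\rho_t=e^{-\ell/2}\sqrt{\kappa\tau},
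\]
so $V_0(I)\le e^{-\ell/2}\sqrt{\kappa\tau}$. Now (\ref{eqn:rent}) gives $\rho(I)\le6\sqrt{\kappa\tau}$, and Lemma~\ref{lem:sharp} gives $R(I)\ge(\sqrt L-C\sqrt{\ln\ln T})\sqrt{\kappa\tau}$. This proves (\ref{eqn:lower:b}).

The first bound in (\ref{eqn:complete}) follows from (\ref{eqn:upper:a}) and (\ref{eqn:lower:a}). The second follows from (\ref{eqn:upper:a}) if $\tau<\kappa$. If $\tau\ge\kappa$, then $L\le2\ln T$, and it follows from (\ref{eqn:upper:b}) and (\ref{eqn:lower:b}).

\subsection{Proof of Corollary~\ref{cor:test}}
Suppose $\phi$ satisfies (\ref{eqn:test}). Then $\phi\ge1$, and $\phi(I,0)<|I|$ implies $|I|>\kappa$. So $\rho_t=\max\{\rho_t^\phi,1/T\}$ is a schedule with $\rho(I)\le2\phi(I,0)$. Every $I$ has either $|I|\le\phi(I,0)$ or $\kappa|I|L_\rho(I)\le\phi(I,0)^2$. Hence $\Phi_\rho\le4\phi$, and (\ref{eqn:upper:a}) applies.

Conversely, if $\phi$ is attainable, Theorem~\ref{thm:lower} gives a schedule with $\psi:=C\phi\ge\Phi_\rho$. So $\psi$ satisfies the first condition. Whenever $\psi(I,0)<|I|$, we must have $\kappa|I|L_\rho(I)\le\psi(I,0)^2$. Thus $\rho_t^\psi\le\rho_t$ for all $t$, and the second condition follows from $\rho(I)\le\psi(I,0)$.

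\subsection{Proof of Corollary~\ref{cor:exact}}
Let $L=\ln(\kappa T^2/(\tau B^2))$, so that $0\le L\le\ln T$. For the upper bound, take $\rho_t=B/(2T)$. If $C_1$ is large enough, then $L_\rho([1,T])=0$, and (\ref{eqn:upper:a}) bounds the regret on $[1,T]$ by $B/2+C\sqrt{\kappa T}\le B$. For $|I|=\tau$ we have $\rho(I)\le\sqrt{\kappa\tau}$ and $L_\rho(I)=L+\ln4$, and (\ref{eqn:upper:b}) gives the claim.

For the lower bound, we may assume $\ln4\le L\le\sqrt{\tau/\kappa}$, since otherwise the error term absorbs the main term. There are at least $T/(2\tau)$ disjoint intervals of length $\tau$. By superadditivity, one of them has $V_0(I)\le2\tau B/T=2e^{-L/2}\sqrt{\kappa\tau}$. Apply Lemma~\ref{lem:sharp} with $\ell=L-\ln4$.

\subsection{Proof of Corollary~\ref{cor:family}}
Note that $1\le\Gamma\le\sqrt T$. Take $\rho_t=\max\{1/T,\ \Gamma^{-1}\max_{t\in I\in\F}\sqrt{\kappa/|I|}\}$. Then every $I\in\F$ has $\rho(I)\le2\sqrt{\kappa|I|}$ and $L_\rho(I)\le2\ln\Gamma$, and (\ref{eqn:upper:a}) gives the upper bound.

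Conversely, let $\A$ have ratio $a$ on $\F$. Theorem~\ref{thm:lower} gives a schedule with $\Phi_\rho(I,0)\le A\sqrt{\kappa|I|}$ on $\F$, where $A=Ca$. In particular $A\ge1$. If $A^2\ge\ln T$, we are done. Otherwise $A\sqrt{\kappa|I|}<|I|$ on $\F$, so $L_\rho(I)\le A^2$. This means that $\rho_t\ge e^{-A^2/2}\sqrt{\kappa/|I|}$ for $t\in I\in\F$. Since $\rho(J)\le A\sqrt{\kappa|J|}$ for $J\in\F$, we obtain $\Gamma\le Ae^{A^2/2}$, and so $A\ge c\sqrt{1+\ln\Gamma}$.

\subsection{Proof of Lemma~\ref{lem:minimax}}
Let $h=\lfloor\lambda\rfloor+1$, so that $\kappa/3\le h\le\kappa$. Suppose that a block $B$ of at most $h$ consecutive rounds starts at round $t$ and carries the same bit $\epsilon=\pm1$ throughout. In each of its other $|B|-1\le\lambda$ rounds, the weight differs from $x_t$ by at most the total movement in $B$. Hence
\begin{equation}\label{eqn:block}
H_0(B)\ge-|B|\,\epsilon\,x_t ,
\end{equation}
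and the average of $H_0(B)$ over the two signs is nonnegative.

Let $\tau=|I|$, $k=\min\{h,\tau\}$, $N=\lfloor\tau/k\rfloor$ and $M=\min\{N,\lfloor P\rfloor+1\}$. Place in $I$ a sequence of $M$ groups, each made of $\lfloor N/M\rfloor$ blocks of length $k$. Give the blocks independent uniform signs, and give all other rounds the bit $0$. In each group, let the comparator be the better of $\ba_0$ and $\ba_1$. Its path-length is at most $M-1\le P$. By (\ref{eqn:block}) and Khintchine's inequality, the expected regret is at least
\[
cMk\sqrt{N/M}\ge c\min\{\tau,\sqrt{\kappa\tau(1+P)}\}.
\]

\subsection{Proof of Lemma~\ref{lem:nest}}
Let $\tau=|I|$ and keep $h$ as above. Each $I_j$ has length at least $16h$, so $k\le\tau/(32h)$. The rest of $I$ has at least $\tau/2$ rounds in at most $k+1$ pieces. It therefore contains $N$ disjoint blocks of length $h$, where
\[
N\ge\frac\tau{2h}-(k+1)\ge\frac{\tau}{4h}\ge4 .
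\]
Let $\epsilon_1,\epsilon_2,\ldots$ be independent uniform signs, and let $Z_l=h(\epsilon_1+\cdots+\epsilon_l)$.

Fix the bits before $I$ and a comparator $\theta\in[0,1]$. Let $v\ge0$ be the maximum of $H_\theta(I)$ over the bits in $I$. Choose $\theta'\in\{0,1\}$ with $|\theta'-\theta|\ge1/2$, and define
\[
U(S)=\max\{\theta S,\ \theta'S-R(I)\},\qquad U_l(S)=\E\,U(S+Z_l).
\]
These functions are convex, with slopes in $[0,1]$. Every choice of bits has $H_\theta(I)\le v$, and $H_{\theta'}(I)-R(I)\le0\le v$ by (\ref{eqn:bits}). In other words,
\begin{equation}\label{eqn:hedge}
H_0(I)+U(S(I))\le v .
\end{equation}

We now choose the bits in $I$ from left to right, and track the potential $H_0(I')+U_l(S(I'))$. Here $I'$ is the part of $I$ played so far, and $l$ is the number of blocks still ahead. There are three cases.
\begin{compactenum}[(i)]
\item On a block, we use a common sign. Since $U_l(S)$ is the average of $U_{l-1}(S\pm h)$, (\ref{eqn:block}) shows that one of the two signs does not decrease the potential.
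\item On $I_j$, let $\theta_j\in[0,1]$ be a subgradient of $U_l$ at the current sum. We choose bits with $H_{\theta_j}(I_j)\ge V(I_j)$, which is possible after any history. By convexity, the potential grows by at least $H_0(I_j)+\theta_jS(I_j)\ge V(I_j)$.
\item In all other rounds we use the bit $0$, which does not decrease the potential.
\end{compactenum}
The potential starts at
\[
U_N(0)=\E\big((\theta'-\theta)Z_N-R(I)\big)_+\ge\E\big(Z_N/2-R(I)\big)_+ ,
\]
and by (\ref{eqn:hedge}) it ends at a value of at most $v$. The history and $\theta$ were arbitrary, so
\[
V(I)\ge\sum_{j=1}^kV(I_j)+\E\big(Z_N/2-R(I)\big)_+ .
\]

Finally, we use the standard binomial bound $\Pr[\epsilon_1+\cdots+\epsilon_N\ge y]\ge e^{-C(1+y^2/N)}$ for $0\le y\le N$. Take $y=2R(I)/h+\sqrt N$. This is at most $N$ because $R(I)\le\tau/16$ and $N\ge4$, and $y^2/N\le2+96R(I)^2/(\kappa\tau)$. The last expectation is thus at least
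\[
\frac{h\sqrt N}2\,e^{-C(1+y^2/N)}\ge c\sqrt{\kappa\tau}\exp\Big(-\frac{C_2R(I)^2}{\kappa\tau}\Big).
\]

\subsection{Proof of Lemma~\ref{lem:cover}}
We make two greedy selections, in the manner of the Vitali covering lemma.

\paragraph{Removing Crossings}
Let $p_I=z_I^2\sqrt{|I|}$, and let $3I$ be $I$ extended by $|I|$ rounds on each side. Scan $\F$ in order of nonincreasing $p_I$. Put $I$ into $\N$ unless $3I$ contains an endpoint of an earlier member of $\N$. If two members of $\N$ intersect, the triple of the later one lies inside the earlier one. So the members containing a given round form a chain whose lengths grow by factors of at least $3$.

For each $I\in\F$, there is $I'\in\N$ with $p_{I'}\ge p_I$ and with an endpoint $t'\in3I$. For $t\in I$, we then have $|I|\ge l:=(|t-t'|+1)/2$, and so
\[
\frac{z_I^4}{\sqrt{|I|}}=\frac{p_I^2}{|I|^{3/2}}\le\min\{l^{-1/2},\ p_{I'}^2\,l^{-3/2}\}.
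\]
The right side decreases in $l$, and its integral over $l>0$ equals $4p_{I'}$. Summing over $t$ and over the endpoints of all members of $\N$, we get
\begin{equation}\label{eqn:cover:1}
\sum_t\max_{t\in I\in\F}\frac{z_I^4}{\sqrt{|I|}}\le C\sum_{I\in\N}p_I .
\end{equation}
Let $y_I=z_I/\sqrt{|I|}$ and $Y_t=\max_{t\in I\in\N}y_I$. For $t\in I\in\N$ we have $p_I/|I|\le\min\{|I|^{-1/2},Y_t^2|I|^{1/2}\}$. Along the chain through $t$, these terms are dominated by two geometric series with largest term $Y_t$. Therefore
\begin{equation}\label{eqn:cover:2}
\sum_{I\in\N}p_I=\sum_t\ \sum_{t\in I\in\N}\frac{p_I}{|I|}\le C\sum_tY_t .
\end{equation}

\paragraph{Making Room}
Scan $\N$ in order of nonincreasing $y_I$. Put $I$ into $\K$ unless earlier members of $\K$ cover more than half of it. Once $I$ is chosen, none of its subintervals can be chosen, so $\K$ is sparse.

Fix $\zeta>0$. The maximal members of $\{I\in\N:y_I>\zeta\}$ are disjoint, and each is at least half covered by $\{I\in\K:y_I>\zeta\}$. Hence
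\[
|\{t:Y_t>\zeta\}|\le2\sum_{I\in\K,\ y_I>\zeta}|I| .
\]
Integrating over $\zeta$ gives $\sum_tY_t\le2\sum_{I\in\K}z_I\sqrt{|I|}$. With (\ref{eqn:cover:1}) and (\ref{eqn:cover:2}), this proves the lemma.

\subsection{Proof of Lemma~\ref{lem:sharp}}
Since $R(I)\ge0$, we may assume that $\ell$ exceeds any given absolute constant. Let $I=[r,s]$, $k=\lceil\lambda\rceil\le\kappa$, $N=\tau-k$ and $r'=r+N$. As $\tau\ge\kappa\ell^2$, we have $N\ge\tau/2$.

Fix a history that attains $V_0(I)$. Every continuation has $H_0(I)\le V_0(I)$ and $H_0(I)+S(I)-R(I)\le0$. Hence
\begin{equation}\label{eqn:call}
H_0(I)+\big(S(I)-R(I)\big)_+\le V_0(I).
\end{equation}

\paragraph{A Fair Bit Sequence}
Let $b_r$ be a uniform sign. For $r<t<r'$, let $b_t=-b_{t-1}$ with probability $1/(\kappa+1)$ and $b_t=b_{t-1}$ otherwise, with independent flips. In the last $k$ rounds of $I$, let $b_t=-1$.

Using $|x_{t+1}-x_t|\ge b_t(x_{t+1}-x_t)$ and summing by parts, we see that the first $N$ rounds contribute to $H_0(I)$ at least
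\[
-(1+\lambda)x_rb_r+\sum_{r<t<r'}x_t\big(\lambda b_{t-1}-(1+\lambda)b_t\big)-\lambda x_{r'} .
\]
All terms but the last have mean zero, because the conditional mean of $b_t$ is $\lambda b_{t-1}/(1+\lambda)$. If $\lambda>0$, let $x_*$ be the smallest weight in the last $k$ rounds. These rounds contribute at least $kx_*+\lambda(x_{r'}-x_*)\ge\lambda x_{r'}$. So $\E H_0(I)\ge0$. With $X=(b_r+\cdots+b_{r'-1})/\sqrt{\kappa N}$, (\ref{eqn:call}) yields
\begin{equation}\label{eqn:price}
\E\big(\sqrt{\kappa N}X-k-R(I)\big)_+\le e^{-\ell/2}\sqrt{\kappa\tau}.
\end{equation}

\paragraph{The Tail of $X$}
For $0\le\gamma\le1/\kappa$, let $\Delta=(1+\kappa^2\sinh^2\gamma)^{1/2}$ and
\[
M=\frac1{\kappa+1}\begin{pmatrix}\kappa e^\gamma&e^{-\gamma}\\ e^\gamma&\kappa e^{-\gamma}\end{pmatrix},\qquad\mu=\frac{\kappa\cosh\gamma+\Delta}{\kappa+1}.
\]
Then $\E e^{\gamma\sqrt{\kappa N}X}=\frac12\mathbf 1^\top M^N\mathbf 1$. The vector $(1,\,e^\gamma(\Delta-\kappa\sinh\gamma))^\top$ is an eigenvector of $M$ with eigenvalue $\mu$, and its entries lie between two positive absolute constants. So this expectation is within a constant factor of $\mu^N$. Taylor expansion gives $\ln\mu=\kappa\gamma^2/2+O(\kappa^3\gamma^4)$.

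Take $\gamma=y/\sqrt{\kappa N}$ with $0\le y\le\sqrt\ell$. Then $\kappa\gamma\le1$ and $N\kappa^3\gamma^4\le2$, so
\[
\ln\E e^{yX}=y^2/2+O(1).
\]
For $1\le y\le\sqrt\ell-1$, consider the law with density $e^{yX}/\E e^{yX}$. Under it, $e^{X-y}$ and $e^{y-X}$ have mean $O(1)$. By Markov's inequality, it gives probability at least $1/2$ to $\{|X-y|\le C_4\}$, for some constant $C_4$. Returning to the original law,
\[
\Pr[X\ge y-C_4]\ge\tfrac12\,e^{-y(y+C_4)}\,\E e^{yX}>e^{-(y+C_5)^2/2}
\]
for some constant $C_5\ge1$. With $y=\sqrt\ell-C_5$, this probability exceeds $e^{-\ell/2}$. Comparing with (\ref{eqn:price}), we conclude that
\[
(\sqrt\ell-C_4-C_5)\sqrt{\kappa N}-k-R(I)\le\sqrt{\kappa\tau}.
\]
Finally, $k\le\sqrt{\kappa\tau}$ and $\sqrt\ell\,(\sqrt{\kappa\tau}-\sqrt{\kappa N})\le\sqrt{\ell\kappa\tau}\,k/\tau\le\sqrt{\kappa\tau}$. The lemma follows.

\section{Conclusion and Future Work}
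Up to absolute constants, the best worst-case guarantees of SOCO over intervals and path-lengths are the functions $\Phi_\rho$, and a sequential combination of OGD realizes each of them. Designing an algorithm for such guarantees thus reduces to choosing a schedule.

Our description of the frontier is not exact, and the absolute constants are large. The sharp form carries an additive $\kappa\ln^2T$, so on intervals of polylogarithmic length we determine only the order of the regret. We also do not know whether the term $\ln\ln T$ in (\ref{eqn:lower:b}) can be removed. Beyond these points, it would be interesting to find the frontier when one algorithm must serve several values of $\lambda$, or when intervals are replaced by general sets of rounds.

\end{document}
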